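\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Sim}{\mathcal{S}}
\newcommand{\Tol}{\mathcal{T}}
\newcommand{\Equ}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vd}{\mathit{vd}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\bin}{\operatorname{in}}
\newcommand{\bout}{\operatorname{out}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\lc}{\mathsf{c}}
\newcommand{\MQ}{\ensuremath{\mathbf{MQ}}}
\newcommand{\EQ}{\ensuremath{\mathbf{EQ}}}
\newcommand{\Lstar}{\ensuremath{\mathrm{L}^\ast}}
\newcommand{\Cluster}{\textsf{Cluster}}
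\newcommand{\qedexample}{\hfill\ensuremath{\blacksquare}}

\title{The Cost of Tolerance in Learning\\ Probabilistic Deterministic Finite Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how well a probabilistic deterministic finite automaton (PDFA) can be learned, with membership and equivalence queries, from a language model that is only close to one.
Suppose the model is within $\varepsilon$ of an $n$-state PDFA on every string. We prove that reaching error $\alpha\varepsilon<1/2$ requires $2^{\Omega((n/\alpha)^{1/4})}$ queries or hypothesis states, over two symbols and with no complexity assumption. It follows that the optimal error of a polynomial learner is $n\varepsilon$, up to a factor $O(\log^4 n)$.
More generally, when the number of states available at each length is prescribed, the optimal $\alpha$ is, with the same precision, the side of the largest square that fits under this profile. We give a polynomial-time algorithm that attains it. For leveled PDFA it is $\sqrt n$.
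The paper also classifies all compact similarities on distributions: either an equivalence relation solves the learning problem, or its cost is $2^{\Omega(n^{1/4})}$.
Finally, under a standard cryptographic assumption, the hard similarities remain hard with sampled examples and arbitrary hypotheses.
\end{abstract}

\section{Introduction}\label{sec:intro}

Angluin's \Lstar\ algorithm~\cite{angluin87} learns an $n$-state automaton with polynomially many queries. When it is used to extract a probabilistic deterministic finite automaton (PDFA) from a neural language model, the target is at best close to a small automaton. Two ways of handling this have been proposed. Weiss, Goldberg and Yahav~\cite{weiss19} compare next-symbol distributions up to a tolerance, which is not transitive. Mayr et al.~\cite{mayr23} fix an equivalence on distributions and learn the resulting quotient.

Carrasco, Mayr and Yovine~\cite{cmy24} put both approaches in one algebraic framework. They proved that their algorithm $\Lstar_\Equ$ learns every language model which a PDFA recognizes up to an equivalence $\Equ$. For a non-transitive similarity, they showed that a recognizable model may have no finite clique congruence, and they left the theory of learning with tolerances open. Their example rules out one family of algorithms. It does not say which similarities can be handled by other means, nor how much accuracy must be given up for the rest.

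Related work does not answer these questions. For teachers that may reply ``don't care'', the recent algorithm of~\cite{laumen26} has a bound of $2^{O(n\log n)}$ queries. Our teacher is more helpful, since each of its answers is accurate to $\varepsilon$ while the learner may err by much more. Golowich, Liu and Shetty~\cite{gls25} learn models of approximately low logit rank with an error amplified polynomially in the rank and the length. Theirs is an upper bound for another class and another error measure.

This paper makes two main contributions.
The first is the optimal error for variation distance in terms of the number of states. Clustering the observed distributions turns an error $\varepsilon$ into $O(n\varepsilon)$. This elementary bound is only our baseline. We prove that \emph{no} polynomial learner with PDFA hypotheses improves it by more than $O(\log^4 n)$, even with randomness and unlimited computation. We then find the optimal factor for every profile of widths, by means of an algorithm whose error does not depend on how many distributions the automaton uses.
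The second is a dichotomy. Under a compactness condition met by the usual similarities, polynomial learning is possible exactly when $\Lstar_\Equ$ already achieves it for some $\Equ$. Both lower bounds hold even for targets that have a small clique congruence.

The difficulty in the first result is that an $n$-state PDFA whose outputs span nearly $n$ steps of size $\varepsilon$ has only polylogarithmically many states per step. Within this budget we build a random automaton that estimates a certain quantity accurately on each string, although no deterministic automaton of polynomial size can do so on all strings. Exponential gaps between random and deterministic automata are known for promise problems~\cite{geffert14}, but here the learner may query any string. The passage from such a gap to a query bound follows the method of approximate fingerprints and certificates~\cite{angluin90,hprw96}.

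Section~\ref{sec:prelim} states the learning problem.
Section~\ref{sec:hard} builds the hard language models.
Section~\ref{sec:dichotomy} proves the dichotomy (Theorem~\ref{thm:dichotomy}).
Section~\ref{sec:vd} gives the algorithm and the optimal error (Theorem~\ref{thm:optimal}).
Section~\ref{sec:crypto} treats arbitrary hypotheses, and Section~\ref{sec:conclusions} lists what remains open.

\section{Similarities and language models}\label{sec:prelim}

We follow the terminology of~\cite{cmy24}. Fix a finite alphabet $\Sigma\supseteq\{0,1\}$. Let $\Sigma_\$$ be $\Sigma$ with a terminal symbol added, $\Delta$ the set of distributions over $\Sigma_\$$, and $\lambda$ the empty string.

\subsection{Similarities}

A \emph{similarity} $\Sim$ is a reflexive and symmetric relation on $\Delta$, written $\approx_\Sim$. The main example is $\Sim_t$, which relates $\delta$ and $\delta'$ when
\[
\vd(\delta,\delta')\triangleq\max_{\sigma\in\Sigma_\$}|\delta(\sigma)-\delta'(\sigma)|\le t .
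\]
We work with two similarities $\Sim\subseteq\Tol$. The first describes what is promised about the target, and the second what is required of the learner. They may be equal.

\begin{Definition}
A \emph{$\Tol$-center} of a set $X\subseteq\Delta$ is a distribution that is $\Tol$-similar to every element of $X$. An \emph{obstruction} for $(\Sim,\Tol)$ is a sequence
$\delta_0\approx_\Sim\delta_1\approx_\Sim\dots\approx_\Sim\delta_R$
such that $\{\delta_0,\dots,\delta_R\}$ has no $\Tol$-center.
\end{Definition}

We call $\Tol$ \emph{compact} if a set has a $\Tol$-center whenever all its finite subsets do. Closed relations, such as $\Sim_t$, have this property because $\Delta$ is compact. So do relations that distinguish finitely many kinds of distributions, such as those defined by supports or rankings.

\begin{Proposition}\label{prop:obstruction}
Let $\Tol$ be compact. Then $(\Sim,\Tol)$ has no obstruction if and only if there is an equivalence $\Equ\supseteq\Sim$ all of whose classes have a $\Tol$-center.
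\end{Proposition}
\begin{proof}
If $\Equ$ exists, every $\Sim$-chain lies in one class, and so it has a center. Conversely, suppose there is no obstruction and let $\Equ$ be the transitive closure of $\Sim$. Every finite subset of a class lies on an $\Sim$-chain, hence it has a center. By compactness, so does the class.
\end{proof}

\subsection{Language models and PDFA}

A \emph{language model} is a function $\M:\Sigma^*\to\Delta$. A PDFA $A$ is a complete deterministic automaton with a distribution $\pi(q)$ at each state $q$. Writing $\tau^*(u)$ for the state reached by $u$, it defines the language model $\M_A(u)\triangleq\pi(\tau^*(u))$.

\begin{Definition}
$\M$ is \emph{$(\Sim,n)$-recognizable} if some PDFA $A$ with at most $n$ states satisfies $\M(u)\approx_\Sim\M_A(u)$ for all $u$. It is \emph{$(\Sim,n)$-regular} if $A$ can be chosen so that, in addition, $\tau^*(u)=\tau^*(v)$ implies $\M(u)\approx_\Sim\M(v)$.
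\end{Definition}

In the second case, the states of $A$ form a clique congruence in the sense of~\cite{cmy24}. Our algorithms assume only recognizability, whereas our hard targets are regular.

\subsection{Queries}

An \emph{$(\Sim,\Tol)$-learner} is given $n$ and a teacher for an $(\Sim,n)$-recognizable target $\M$. A PDFA $B$ is \emph{correct} if $\M_B(u)\approx_\Tol\M(u)$ for all $u$, and a string where this fails is a \emph{counterexample}. The query $\MQ(u)$ returns $\M(u)$. The query $\EQ(B)$ accepts $B$ if it is correct and returns a counterexample otherwise. The learner may be randomized, and it must return a correct PDFA, not necessarily a minimal one.

The \emph{cost} of a run is the larger of the number of queries and the number of states of the largest PDFA submitted or returned. A learner is \emph{polynomial} if, for every target and teacher, with probability at least $1/2$ it succeeds while keeping its cost, at every moment, below a fixed polynomial in $n$ and the length of the longest counterexample received so far.

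\begin{Definition}\label{def:requires}
A learning problem \emph{requires cost above $N$} if for every learner there are a target and a teacher such that, with probability at least $2/3$, the learner does not return a correct PDFA at cost at most $N$, and all counterexamples it receives within that cost have length at most $2n$.
\end{Definition}

If $N$ is superpolynomial in $n$, this excludes polynomial learners. Neither computation nor the length of membership queries is charged.

We use \Lstar\ in the following form~\cite{angluin87}. A \emph{Moore machine} is a deterministic automaton with a label at each state. If the target is a Moore machine with at most $n$ states, \Lstar\ submits at most $n$ hypotheses, each having at most $n$ states and only labels already seen. Its running time is at every moment polynomial in $n$ and the length of the longest counterexample. With the classes of $\Equ$ as labels, this is $\Lstar_\Equ$~\cite{cmy24}.

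\section{Hard language models}\label{sec:hard}

Throughout this section, $\delta_0,\dots,\delta_R$ is an obstruction, $m\ge10$ is even, and
\[
D\triangleq m^2,\qquad K\triangleq RD,\qquad N\triangleq2^{m/2}.
\]
We first work over $\Gamma\triangleq\{\la,\lb,\lc\}$.

\subsection{Heights}

A \emph{cell} is a pair $(i,j)\in\Z_m\times\Z_m$, with \emph{row} $i$. The letters $\la$ and $\lb$ act on cells by
\[
(i,j)\cdot\la\triangleq(i+1,j),\qquad
(i,j)\cdot\lb\triangleq\begin{cases}(i,j+1)&\text{if }i=0,\\(i,j)&\text{otherwise.}\end{cases}
\]
A \emph{block} is a string $\beta=y\lc$ with $y\in\{\la,\lb\}^*$. Since $y$ rotates the rows, there is exactly one pair $\bin(\beta),\bout(\beta)\in\Z_m$ such that
\begin{equation}\label{eq:inout}
(\bin(\beta),0)\cdot y=(0,\bout(\beta)).
\end{equation}
Every $u\in\Gamma^*$ factors uniquely as $\beta_1\cdots\beta_k\,y$, with blocks $\beta_i$ and $y\in\{\la,\lb\}^*$. A \emph{streak} is a sequence of consecutive blocks in which $\bout(\beta_i)=\bin(\beta_{i+1})$ for every two adjacent ones.

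\begin{Definition}
The \emph{height} $H(u)$ is the number of blocks in the longest streak ending at $\beta_k$. It is $0$ if $k=0$.
\end{Definition}

\begin{Example}
If the pairs $(\bin,\bout)$ of the blocks of $u$ are $(3,1),(2,5),(5,0),(0,4)$, then $H(u)=3$. An automaton that knows $\bout(\beta_i)$ can check whether $\beta_{i+1}$ continues the streak by moving a single cell, and if so it obtains $\bout(\beta_{i+1})$. When a streak breaks, it has moved the wrong cell and no longer knows which one to follow.
\qedexample
\end{Example}

\subsection{Random automata estimate the height}

For $g\in(\Z_m)^{\Z_D}$, the automaton $A_g$ uses $g$ as a list of guesses. It holds one cell, initially $(g_0,0)$, and applies $\la$ and $\lb$ to it. On reading $\lc$ there are two cases.
\begin{description}
\item[Pass] If the cell is $(0,j)$, it becomes $(j,0)$.
\item[Fail] Otherwise, if this is the $f$-th consecutive failure, the cell becomes $(g_{f\bmod D},0)$.
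\end{description}
By Eq.~\ref{eq:inout}, $A_g$ passes $\beta$ exactly when it starts $\beta$ in row $\bin(\beta)$, and then it starts the next block in row $\bout(\beta)$.

Let $H_g(u)$ be the number of blocks of $u$ passed since the last failure, or since the start if there was none. Besides the cell, $A_g$ stores $\min(H_g(u),K)$ if $H_g(u)>0$, and $f\bmod D$ otherwise. Hence it has at most $(K+D)m^2=(R+1)m^4$ states.

\begin{Lemma}\label{lem:random}
Let $u\in\Gamma^*$. Then $H_g(u)\le H(u)$ for all $g$ and, for uniformly random $g$,
\[
\Pr\big[H(u)>H_g(u)+D\big]\le m^2e^{-m}.
\]
\end{Lemma}
\begin{proof}
Consecutive passed blocks form a streak, which gives the first claim.

Let $\beta_{s+1},\dots,\beta_k$ be the longest final streak of $u$. It does not depend on $g$. If $A_g$ passes one of these blocks, it passes all the later ones. So $H(u)>H_g(u)+D$ implies that $\beta_{s+1},\dots,\beta_{s+D+1}$ exist and all fail. Let $f\in\Z_D$ be the residue stored after $\beta_{s+1}$. Then
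\[
g_{f+j}\ne\bin(\beta_{s+2+j})\qquad\text{for }j=0,\dots,D-1.
\]
For each fixed $f$, these conditions concern distinct entries of $g$, so they all hold with probability $(1-1/m)^D\le e^{-m}$. A union bound over the $D$ values of $f$ ends the proof.
\end{proof}

The bound does not depend on the length of $u$, because the errors of $A_g$ do not accumulate.

\subsection{Deterministic automata confuse all heights}

Let $B$ be any deterministic automaton over $\Gamma$ with at most $N$ states. Call a block \emph{short} if its length is at most $2m^2$. The next lemma adapts the counting argument for the index function in one-way communication (see~\cite{knr99}) to a form that can be iterated without loss.

\begin{Lemma}\label{lem:step}
Let $q$ be a state of $B$ and $I\subseteq\Z_m$ with $|I|=m/2$. There are $i\in I$, a state $q'$, and $I'\subseteq\Z_m$ with $|I'|=m/2$, such that for every $j\in I'$ some short block $\beta$ with $\bin(\beta)=i$ and $\bout(\beta)=j$ leads from $q$ to $q'$.
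\end{Lemma}
\begin{proof}
Exponents in this proof are residues in $\{0,\dots,m-1\}$. For $x\in(\Z_m)^{\Z_m}$, let
\[
y_x\triangleq\lb^{x_0}\la\,\lb^{x_{-1}}\la\cdots\lb^{x_{-(m-1)}}\la .
\]
After $r$ letters $\la$, a cell that started in row $-r$ is in row $0$. Thus $(i,0)\cdot y_x=(i,x_i)$ for all $i$. So the block $\beta_{x,i}\triangleq y_x\la^{-i}\lc$ has $\bin(\beta_{x,i})=i$ and $\bout(\beta_{x,i})=x_i$. Its length is at most $m^2+m$.

There is a set $X$ of at least $m^m/N$ vectors $x$ for which $y_x$ leads from $q$ to one and the same state. If every coordinate $i\in I$ took fewer than $m/2$ values on $X$, we would have
\[
|X|<(m/2)^{m/2}\,m^{m/2}=m^m/N.
\]
Hence some coordinate $i\in I$ takes at least $m/2$ values. Let $I'$ consist of $m/2$ of them. All blocks $\beta_{x,i}$ with $x\in X$ lead from $q$ to the same state $q'$.
\end{proof}

\begin{Lemma}\label{lem:collision}
For every $k\ge1$ there are strings of heights $1,2,\dots,k$, each of length at most $2km^2$, that all reach the same state of $B$.
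\end{Lemma}
\begin{proof}
We find by induction a state $q_k$ and a set $I_k$ of size $m/2$ with the following property. For all $j\in I_k$ and $1\le r\le k$, some concatenation of $k$ short blocks reaches $q_k$, has height $r$, and ends in a block with $\bout=j$.
\begin{description}
\item[Base case] Apply Lemma~\ref{lem:step} to the initial state and any $I$.
\item[Inductive step] Apply Lemma~\ref{lem:step} to $q_k$ and $I_k$, obtaining $i$, $q_{k+1}$ and $I_{k+1}$. Fix $j\in I_{k+1}$ and the corresponding block $\beta$. Appending $\beta$ to the strings that end with $\bout=i$ gives the heights $2,\dots,k+1$. Appending it to a string that ends with $\bout\in I_k\setminus\{i\}$ gives height $1$.\qedhere
\end{description}
\end{proof}

\subsection{The lower bound}

We read a string over $\Sigma$ as a string over $\Gamma$ by treating every symbol other than $1$ as $0$, decoding $0\mapsto\la$, $10\mapsto\lb$, $11\mapsto\lc$, and ignoring an unfinished codeword. This extends $H$, $H_g$ and $A_g$ to $\Sigma^*$, and it doubles the number of states of $A_g$. Define
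\[
\lev(x)\triangleq\min(R,\lfloor x/D\rfloor),\qquad
\M_*(u)\triangleq\delta_{\lev(H(u))},\qquad
\M_g(u)\triangleq\delta_{\lev(\min(H(u),\,H_g(u)+D))}.
\]

\begin{Proposition}\label{prop:family}
\begin{enumerate}
\item Every $\M_g$ is $(\Sim,2(R+1)m^4)$-regular.
\item For every $u$, $\Pr_g[\M_g(u)\ne\M_*(u)]\le m^2e^{-m}$.
\item Every PDFA $B$ with at most $N$ states has a counterexample $u_B$ with respect to $\M_*$ of length at most $4Rm^4$.
\end{enumerate}
\end{Proposition}
\begin{proof}
1) The state of $A_g$ after $u$ determines $i=\lev(H_g(u))$. Give this state the distribution $\delta_i$. Since $H_g\le\min(H,H_g+D)\le H_g+D$, the value $\M_g(u)$ is $\delta_i$ or $\delta_{\min(i+1,R)}$. These two are $\Sim$-similar.

2) This follows from Lemma~\ref{lem:random}.

3) By reading codewords, $B$ induces an automaton over $\Gamma$ with the same states. Lemma~\ref{lem:collision} with $k=K$ gives strings over $\Sigma$ of length at most $4Km^2=4Rm^4$ that reach one state $q$ of $B$, and on which $\M_*$ takes all the values $\delta_0,\dots,\delta_R$. The distribution of $q$ is not a $\Tol$-center of these values, so one of the strings is a counterexample.
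\end{proof}

\begin{Theorem}\label{thm:lower}
Let $\delta_0,\dots,\delta_R$ be an obstruction for $(\Sim,\Tol)$, let $m\ge10$ be even, and let $n\ge2(R+1)m^4$. Then $(\Sim,\Tol)$-learning of $(\Sim,n)$-regular language models requires cost above $2^{m/2}$.
\end{Theorem}
\begin{proof}
Fix the random choices of the learner. In the \emph{reference run}, $\MQ(u)$ is answered by $\M_*(u)$ and $\EQ(B)$ by $u_B$, and the learner is stopped just before its cost exceeds $N$. Let $Y$ consist of the strings it queries and the strings $u_B$ for the PDFA it submits or returns. Then $|Y|\le N+1$, and $Y$ does not depend on $g$. By Proposition~\ref{prop:family},
\[
\Pr_g\big[\M_g\text{ and }\M_*\text{ differ on }Y\big]\le(2^{m/2}+1)\,m^2e^{-m}<1/3 ,
\]
since the middle expression decreases for $m\ge10$ and is below $0.16$ at $m=10$. By averaging, there is a fixed $g$ such that $\M_g$ and $\M_*$ agree on $Y$ with probability at least $2/3$ over the choices of the learner.

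Take $\M_g$ as the target. Its teacher answers $\EQ(B)$ by $u_B$ whenever $u_B$ is defined and is a counterexample for $\M_g$, and in any valid way otherwise. If the two models agree on $Y$, the actual run coincides with the reference run as long as its cost is at most $N$. A PDFA $B$ returned within this cost is wrong on $u_B$, and all counterexamples have length at most $4Rm^4\le2n$.
\end{proof}

\section{Learning with similarities}\label{sec:dichotomy}

We first record what an equivalence achieves, and then show that nothing more can be achieved.

\begin{Proposition}\label{prop:easy}
Let $\Equ\supseteq\Sim$ be an equivalence all of whose classes have a $\Tol$-center. Then $\Lstar_\Equ$, with each class realized by a center, is a polynomial $(\Sim,\Tol)$-learner.
\end{Proposition}
\begin{proof}
Let $A$ be an $n$-state PDFA that recognizes $\M$. Since $\Sim\subseteq\Equ$, the class of $\M(u)$ equals the class of $\M_A(u)$, so it is computed by an $n$-state Moore machine. If $\M(v)$ is not $\Tol$-similar to the center of the predicted class, it does not belong to that class. Hence every counterexample is also one for \Lstar, and one of the first $n$ hypotheses is accepted.
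\end{proof}

\begin{Theorem}\label{thm:dichotomy}
Let $\Sim\subseteq\Tol$ be similarities with $\Tol$ compact. Exactly one of the following holds.
\begin{enumerate}
\item There is an equivalence $\Equ\supseteq\Sim$ all of whose classes have a $\Tol$-center, and $\Lstar_\Equ$ is a polynomial $(\Sim,\Tol)$-learner.
\item $(\Sim,\Tol)$-learning requires cost $2^{\Omega(n^{1/4})}$, even for $(\Sim,n)$-regular targets.
\end{enumerate}
\end{Theorem}
\begin{proof}
If there is no obstruction, apply Propositions~\ref{prop:obstruction} and~\ref{prop:easy}. Otherwise, fix one and apply Theorem~\ref{thm:lower} with the largest admissible $m$.
\end{proof}

\begin{Example}
Let $\Sim=\Tol$ and $k=|\Sigma_\$|$. We apply Theorem~\ref{thm:dichotomy} to three similarities of~\cite{cmy24} with threshold $t$.
\begin{description}
\item[Variation distance] For $t>0$, the transitive closure has the single class $\Delta$. A center must give mass at least $1-t$ to every symbol. So one exists exactly when $t\ge1-1/k$, in which case the uniform distribution serves.
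\item[Support difference rate] Similar supports differ in at most $d=\lfloor tk\rfloor$ symbols. For $d\ge1$ there is a single class. A proper support differs from its complement in $k$ symbols, and the full support differs from any other in at most $k-1$. So a center exists exactly when $d\ge k-1$.
\item[Word error rate] Similar top-$r$ sets differ by at most $d=\lfloor tr\rfloor$ exchanges. For $d\ge1$ there is a single class, and it has a center exactly when $d\ge\min(r,k-r)$.
\end{description}
In each case, polynomial learning is possible only if the similarity is an equivalence, or is so coarse that a one-state PDFA is correct for every language model.
\qedexample
\end{Example}

\section{Learning with variation distance}\label{sec:vd}

A learner has \emph{factor} $\alpha\ge1$ if it is an $(\Sim_\varepsilon,\Sim_{\alpha\varepsilon})$-learner, where $\varepsilon>0$ is given. Theorem~\ref{thm:dichotomy} excludes every constant factor when $\varepsilon$ is small. We now find how fast $\alpha$ must grow. Running times count operations on distributions at unit cost.

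\subsection{Profiles}

A \emph{profile} is a sequence $w=(w_0,\dots,w_L)$ of positive integers, called \emph{widths}, with $w_0=1$. Its \emph{size} is $n=\sum_iw_i$. A PDFA \emph{has profile} $w$ if the strings of length $i$ reach at most $w_i$ states, for all $i\le L$. In the learning problem for $w$, the target is within $\varepsilon$ of such a PDFA, and only strings of length at most $L$ are considered.

\begin{Definition}
The \emph{side} $h(w)$ is the largest $h$ such that $h$ consecutive widths are all at least $h$.
\end{Definition}

\begin{Example}\label{ex:profiles}
A PDFA with $s$ states, read up to length $L\ge1$, has profile $(1,s,\dots,s)$, whose side is $\min(s,L)$. A PDFA is \emph{leveled}, as in~\cite{rst98}, if strings of different lengths up to $L$ reach different states. A leveled PDFA with $n$ states has a profile of size at most $n$, hence of side at most $\sqrt n$. The profile $(1,r,\dots,r)$ with $L=r$ has size $r^2+1$ and side $r$.
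\qedexample
\end{Example}

\subsection{Clustering}

Our subroutine runs \Lstar\ on single-linkage clusters. Let $A$ be an unknown automaton with at most $n$ states. A \emph{link} is a symmetric relation $\sim$ on strings, which the learner can test, such that $\tau^*(u)=\tau^*(v)$ implies $u\sim v$.

\begin{Lemma}\label{lem:cluster}
There is a procedure \Cluster\ which proposes Moore machines $C$, with at most $n$ states and with strings as labels. When challenged with a string $v$, it either proposes a new machine or \emph{confirms} $v$ by giving a chain
\[
v=v_0\sim v_1\sim\dots\sim v_k=C(v)
\]
in which at most two strings reach any one state of $A$. It proposes at most $n^2$ machines. Its time and number of link tests are polynomial in $n$ and in the number and lengths of the challenges.
\end{Lemma}
\begin{proof}
Keep the set $O$ of all strings queried or received as challenges. A \emph{cluster} is a connected component of $\sim$ on $O$, and its name is its oldest string. Run \Lstar, answering a membership query $u$ by adding $u$ to $O$ and returning the name of its cluster. Whenever an addition to $O$ merges existing clusters, restart \Lstar\ and keep $O$.

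Strings of $O$ that reach the same state lie in one cluster. So a cluster is created only when a state is observed for the first time, and there are at most $n-1$ restarts. Between restarts names do not change. The answers given so far therefore agree with the Moore machine obtained by labeling each observed state of $A$ with the name of its cluster. Hence the bounds for \Lstar\ apply to each of its at most $n$ executions.

On a challenge $v$, add $v$ to $O$ and restart if clusters merge. Otherwise, if the name of its cluster is not $C(v)$, pass $v$ to \Lstar\ as a counterexample. In the remaining case, return a shortest chain from $v$ to $C(v)$. If three of its strings reached the same state, the outer two would be linked and the chain could be shortened.
\end{proof}

\begin{Corollary}\label{cor:baseline}
For $n$-state PDFA, factor $4n$ is achievable in polynomial time.
\end{Corollary}
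\begin{proof}
Let $u\sim v$ mean $\vd(\M(u),\M(v))\le2\varepsilon$. Submit the PDFA $u\mapsto\M(C(u))$ and use its counterexample as a challenge. A confirmed string has error at most $(2n-1)2\varepsilon$, so no counterexample is confirmed.
\end{proof}

\subsection{The algorithm}

Clustering is accurate at lengths where the width is small. Replacing a prefix by a similar one is accurate for a few steps. The algorithm uses the first method at certain lengths, called \emph{checkpoints}, and the second in between.

It receives $L$, $\varepsilon$, and integers $d,b\ge1$ such that
\begin{equation}\label{eq:thin}
\text{any $db+1$ consecutive widths include one that is at most $d$.}
\end{equation}
It needs no other knowledge of $w$. Condition~\eqref{eq:thin} holds for $d=h(w)$ and $b=1$.

Let $A$ be a PDFA of profile $w$ within $\varepsilon$ of $\M$. By recording the length in the state, we may assume that $A$ has at most $n+1$ states, one of which receives all strings longer than $L$. The algorithm keeps a set $W$ of suffixes, initially $\{\lambda\}$, and a set of checkpoints, initially $\{0,\dots,L\}$.

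\begin{description}
\item[Link] Let $u\sim v$ if both strings are longer than $L$, or if $|u|=|v|\le L$ and
\[
\vd(\M(uy),\M(vy))\le2\varepsilon\quad\text{for all }y\in W\text{ with }|uy|\le L.
\]
This is a link for $A$. Run \Cluster\ with it, and let $C$ be the current machine.

\item[Representatives] Let $X_0=\{\lambda\}$ and $\rho(\lambda)=\lambda$. For $i=1,\dots,L$, let $Y_i$ consist of $X_{i-1}\Sigma$ and the labels of $C$ of length $i$. If $b$ does not divide $i$, let $X_i=Y_i$ and let $\rho$ be the identity on $Y_i$. Otherwise, let $X_i$ be a maximal subset of $Y_i$ in which no two strings are linked, and choose for each $x\in Y_i$ some $\rho(x)\in X_i$ with $\rho(x)\sim x$.

\item[PDFA construction] Define $r(u)\in X_{|u|}$ by $r(\lambda)=\lambda$ and
\[
r(u\sigma)\triangleq
\begin{cases}
\rho(C(u\sigma))&\text{if $|u\sigma|$ is a checkpoint and }|C(u\sigma)|=|u\sigma|,\\
\rho(r(u)\sigma)&\text{otherwise.}
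\end{cases}
\]
The hypothesis $B$ stores the state of $C$ and the string $r(u)$, and it outputs $\M(r(u))$. Strings longer than $L$ go to a sink. Submit $B$ with tolerance $18d\varepsilon$, and return it if it is accepted.

\item[Update] Write the counterexample as $u=v\sigma_1\cdots\sigma_j$, where $|v|$ is the last checkpoint not exceeding $|u|$. Challenge \Cluster\ with $v$.
\begin{enumerate}
\item If it proposes a new machine, take this machine as $C$.
\item If it confirms $v$ with a chain of $k\ge2d$ links, remove the checkpoint $|v|$.
\item Otherwise, add to $W$ the suffix $y$ of Lemma~\ref{lem:suffix} below, and restart \Cluster\ with the new link.
\end{enumerate}
Then rebuild the representatives and the hypothesis.
\end{description}

\subsection{Correctness and termination}

The counterexample is decomposed in the manner of Rivest and Schapire~\cite{rs93}, starting from the chain given by \Cluster.

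\begin{Lemma}\label{lem:suffix}
No checkpoint of width at most $d$ is ever removed. In case~3, one can find in polynomial time strings $x\sim x'$ and $y$, with $|xy|=|x'y|\le L$, such that $\vd(\M(xy),\M(x'y))>6\varepsilon$.
\end{Lemma}
\begin{proof}
All strings of a confirming chain have length $|v|$, so $k+1\le2w_{|v|}$ by Lemma~\ref{lem:cluster}. Thus $k\ge2d$ implies $w_{|v|}>d$, which is the first claim. In particular $0$ is always a checkpoint, and $j\le db$ by~\eqref{eq:thin}.

In case~3 we have $k\le2d-1$ and $r(v)=\rho(v_k)$. Put $r_i=r(v\sigma_1\cdots\sigma_i)$ and $y_i=\sigma_{i+1}\cdots\sigma_j$, and query the strings
\[
u=v_0y_0,\ v_1y_0,\ \dots,\ v_ky_0,\ r_0y_0,\ r_1y_1,\ \dots,\ r_jy_j=r(u).
\]
Each step goes from some $xy$ to $x'y$ with $x\sim x'$. For the last $j$ steps this is because $r_{i-1}y_{i-1}=(r_{i-1}\sigma_i)y_i$ and $r_i=\rho(r_{i-1}\sigma_i)$. Such a step changes the string only if $b$ divides $|v|+i$, which happens at most $d$ times. So at most $k+1+d\le3d$ steps change the string. Since $u$ is a counterexample, $\vd(\M(u),\M(r(u)))>18d\varepsilon$. By the triangle inequality, some step contributes more than $6\varepsilon$.
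\end{proof}

\begin{Lemma}\label{lem:progress}
Case~3 occurs at most $n^2$ times.
\end{Lemma}
\begin{proof}
Call two states of $A$, reached by strings $x$ and $x'$ of equal length, \emph{separated} if $\vd(\M_A(xz),\M_A(x'z))>4\varepsilon$ for some $z\in W$ with $|xz|\le L$. This depends only on the two states, and it persists as $W$ grows. For $x,x',y$ as in Lemma~\ref{lem:suffix}, and every such $z$ in $W$ before the update,
\begin{align*}
\vd(\M_A(xz),\M_A(x'z))&\le\varepsilon+2\varepsilon+\varepsilon&&\text{since }x\sim x',\\
\vd(\M_A(xy),\M_A(x'y))&>6\varepsilon-2\varepsilon&&\text{by Lemma~\ref{lem:suffix}.}
\end{align*}
Hence each occurrence of case~3 separates a new pair of states.
\end{proof}

\begin{Proposition}\label{prop:algorithm}
Under condition~\eqref{eq:thin}, the algorithm learns with factor $18d$, in time polynomial in $n$ and $|\Sigma|^b$.
\end{Proposition}
\begin{proof}
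By Lemma~\ref{lem:progress}, $W$ takes at most $n^2+1$ values. For each of them, case~1 occurs at most $(n+1)^2$ times by Lemma~\ref{lem:cluster}. Case~2 occurs at most $L<n$ times in all. So a hypothesis is accepted after $O(n^4)$ equivalence queries.

If $b$ divides $i$, the strings of $X_i$ reach distinct states, so $|X_i|\le w_i$. Otherwise $|X_i|\le|\Sigma||X_{i-1}|+n+1$. Thus $|X_i|=O(n|\Sigma|^b)$ for all $i$. A link test takes at most $2|W|$ membership queries, so each hypothesis is built within the stated time.
\end{proof}

\subsection{Optimality}

\begin{Theorem}\label{thm:optimal}
Consider either PDFA with $n$ states, and put $h=n$, or PDFA of any given profile $w$ of size $n$, and put $h=h(w)$.
\begin{enumerate}
\item A deterministic learner achieves factor $18h$ in polynomial time.
\item If $1\le\alpha\le h/160000$ and $\alpha\varepsilon<1/2$, then factor $\alpha$ requires cost above $2^{(h/\alpha)^{1/4}/5}$.
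\end{enumerate}
In particular, every polynomial learner with error $\alpha\varepsilon<1/2$ has $\alpha=\Omega(h/\log^4n)$.
\end{Theorem}
\begin{proof}
1) This is Corollary~\ref{cor:baseline}, or Proposition~\ref{prop:algorithm} with $d=h$ and $b=1$.

2) Let $R=\lfloor2\alpha\rfloor+1$, so that $R+1\le4\alpha$. Take two distributions at distance $\min(1,R\varepsilon)>2\alpha\varepsilon$, and divide the segment between them into $R$ equal parts. No distribution is within $\alpha\varepsilon$ of both ends, so this is an obstruction for $(\Sim_\varepsilon,\Sim_{\alpha\varepsilon})$.

Let $m$ be the largest even integer with $16\alpha m^4\le h$. Then $m\ge10$ and $4(R+1)m^4\le h$. Moreover,
\[
\frac m2\ \ge\ \frac5{12}(m+2)\ >\ \frac5{12}\Big(\frac h{16\alpha}\Big)^{1/4}\ >\ \frac15\Big(\frac h\alpha\Big)^{1/4}.
\]
For $n$-state PDFA, Theorem~\ref{thm:lower} now gives the claim.

For a profile, choose $s$ with $w_s,\dots,w_{s+h-1}\ge h$. Define $\M'_g(xu)=\M_g(u)$ for $|x|=s$ and $|u|<h$, and $\M'_g=\delta_0$ on all other strings. Define $\M'_*$ likewise. The PDFA that skips $s$ symbols, runs $A_g$ for $h-1$ symbols, and outputs $\delta_0$ outside this window has profile $w$ and is within $\varepsilon$ of $\M'_g$. Part~2 of Proposition~\ref{prop:family} is unchanged. Part~3, applied to $B$ started after $0^s$, gives a counterexample $0^su$ with $|u|\le4Rm^4<h$. The proof of Theorem~\ref{thm:lower} uses only these three facts, so it applies.

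Finally, a cost of at most $n^c$ forces $h/\alpha\le\max\{160000,(5c\log_2n)^4\}$.
\end{proof}

\begin{Corollary}
Up to a factor polylogarithmic in $n$ and $L$, the optimal factor of a polynomial learner is $n$ for $n$-state PDFA, $\min(n,L)$ for $n$-state PDFA on strings of length at most $L$, and $\sqrt n$ for leveled PDFA with $n$ states.
\end{Corollary}
\begin{proof}
Apply Theorem~\ref{thm:optimal} to Example~\ref{ex:profiles}. For leveled PDFA, $d=\lfloor\sqrt n\rfloor$ and $b=1$ satisfy~\eqref{eq:thin} whatever the profile.
\end{proof}

Larger values of $b$ trade time for accuracy. For leveled PDFA, $b=\lceil n/d^2\rceil$ satisfies~\eqref{eq:thin}. So for $18\le\alpha=o(\sqrt n)$ and $\alpha\varepsilon<1/2$, the cost of factor $\alpha$ lies between $2^{\Omega((n/\alpha^2)^{1/8})}$ and $2^{O(n/\alpha^2)}n^{O(1)}$. In particular, factor $O(\sqrt{n/\log n})$ takes polynomial time, so the logarithmic loss in Theorem~\ref{thm:optimal} cannot be removed entirely.

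\section{Learning with arbitrary hypotheses}\label{sec:crypto}

In practice, equivalence queries are replaced by sampling~\cite{weiss19}, and one may accept predictors other than PDFA. A \emph{sampling learner} has membership queries and examples $(u,\M(u))$ drawn from an unknown distribution on $\Sigma^L$. It runs in time polynomial in $n$, $L$ and $1/\gamma$, and also in $1/\varepsilon$ for variation distance. With probability at least $1-\gamma$, it returns a circuit whose output on a random $u$ is $\Tol$-similar to $\M(u)$ with probability at least $1-\gamma$. The algorithms of Section~\ref{sec:vd} become sampling learners by the usual simulation of \EQ~\cite{angluin87}.

We assume there are \emph{pseudorandom functions in $\mathrm{NC}^1$}. These are functions $F_\kappa:\{0,1\}^k\to\{0,1\}$, with circuits of fan-in two and depth $O(\log k)$, such that no polynomial-time oracle algorithm distinguishes $F_\kappa$, for a random key $\kappa$, from a random function with non-negligible advantage. They exist under the decisional Diffie--Hellman assumption~\cite{nr04}. The proof below repeats the input as in~\cite{pw90,kv94}. Like~\cite{ak95}, it makes membership queries useless, here by counting random parity tests.

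\begin{Theorem}\label{thm:crypto}
Assume there are pseudorandom functions in $\mathrm{NC}^1$.
\begin{enumerate}
\item If $(\Sim,\Tol)$ has an obstruction, and $\Tol$-similarity to its members is decidable in polynomial time, then there is no sampling learner for $(\Sim,\Tol)$.
\item For variation distance and any $\eta>0$, no sampling learner has factor $L^{1-\eta}$, and none has factor $n^{1/2-\eta}$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Let $\delta_0,\dots,\delta_R$ be an obstruction. As before, symbols other than $1$ are read as $0$.
\begin{description}
\item[The target] By Barrington's theorem~\cite{barrington89}, $F_\kappa$ has a branching program of width five and polynomial length. Pad it so that it reads its variables cyclically, with a length $\ell=k^{O(1)}$ that is a multiple of $k$ and independent of $\kappa$. Feeding the program one fresh bit per instruction defines $G:\{0,1\}^\ell\to\{0,1\}$ with $G(x^{\ell/k})=F_\kappa(x)$. Call the segments $x^{\ell/k}$ \emph{honest}. They form a linear subspace of $\mathbb F_2^\ell$.

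Let $K=Rk$, and choose $r$ with $11R\le2^r<22R$. A \emph{test} consists of $r$ independent uniform linear forms vanishing on this subspace. A segment passes if all the forms vanish on it. A dishonest segment passes with probability $2^{-r}$. Draw independent tests $T_0,\dots,T_{2K-1}$.

The PDFA keeps a counter $c$, initially $0$ and capped at $2K$. While $c<2K$, it reads a segment $y$ of length $\ell$. It adds $2$ to $c$ if $G(y)=1$ and $y$ passes $T_c$, and it adds $1$ otherwise. It outputs $\delta_{\phi(c)}$, where $\phi(c)=\lfloor\max(c-K,0)/k\rfloor$. It has $n=O(K2^r\ell)=O(R^2k\ell)$ states.

Let $c_*(u)$ be the value the counter would have if only honest segments passed, so that $c_*(u)\le c(u)$. The target is $\M(u)=\delta_{\phi(\max(c_*(u),\,c(u)-k))}$. Its index is $\phi(c(u))$ or $\phi(c(u))-1$, so $\M$ is $(\Sim,n)$-regular.

\item[Simulating queries] Fix $u$ and $\kappa$. At most $2K$ segments are tested, and each meets a fresh test because $c$ increases. The probability that at least $k$ dishonest segments pass is therefore at most
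\[
\binom{2K}{k}2^{-rk}\le\Big(\frac{2eR}{2^r}\Big)^k\le2^{-k}.
\]
Otherwise $\M(u)=\delta_{\phi(c_*(u))}$. This value can be computed with an oracle for $F_\kappa$, and it does not depend on the tests. As in Theorem~\ref{thm:lower}, a run of length $k^{O(1)}$ answered with these values differs from the true run with negligible probability.

\item[Part 1] Draw $x_1,\dots,x_R\in\{0,1\}^k$ independently and uniformly, and let $u$ consist of $k$ copies of the honest segment of each $x_i$. Then $L=Rk\ell$ and $\M(u)=\delta_{F_\kappa(x_1)+\dots+F_\kappa(x_R)}$. Given an oracle, simulate the learner on this distribution with $\gamma=2^{-R-2}$, and check its prediction on one fresh example. A run that exceeds its time bound counts as a failure.

If the oracle is $F_\kappa$, the check fails with probability at most $2^{-R-1}+o(1)$. If it is a random function, the fresh $x_i$ are distinct and unqueried with probability $1-o(1)$. In that case each index $0,\dots,R$ has probability at least $2^{-R}$, independently of the prediction. No prediction is a $\Tol$-center, so the check fails with probability at least $2^{-R}-o(1)$. Since $R$ is constant, this distinguishes the two oracles.

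\item[Part 2] Let $R=k^p$ for a constant $p$, let $\varepsilon=1/R$, and space the $\delta_i$ equally between two point masses. For $p$ and $k$ large, both $L^{1-\eta}$ and $n^{1/2-\eta}$ are at most $R/4$, so the learner has tolerance at most $1/4$. Repeat the argument with $x_1=\dots=x_R$ and $\gamma=1/8$. No prediction is within $1/4$ of both $\delta_0$ and $\delta_R$. The two failure probabilities are now at most $1/4+o(1)$ and at least $1/2-o(1)$.\qedhere
\end{description}
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The paper determined when PDFA can be learned up to a tolerance at polynomial cost. For fixed compact similarities, this happens exactly when a congruence-based algorithm suffices. For variation distance, it found the unavoidable loss of accuracy, up to a logarithmic power, for every number of states and every profile. These lower bounds are unconditional worst-case statements, and they persist when a small clique congruence exists.

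Three questions remain open. The exponents in the superpolynomial bounds are not known to be tight. For arbitrary hypotheses, Theorem~\ref{thm:crypto} settles the exponent of the length, but it leaves the factor between $n^{1/2-o(1)}$ and $O(n)$ in the number of states. Finally, the hard strings are not typical samples of the target, so better guarantees may be possible when the error is measured under the language model's own distribution.

\end{document}
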